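\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\mathsf{H}}

\title{Exponential Cooperative Output Regulation of Linear Multi-agent Systems with One-Bit Payloads and Unknown Communication Blackouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies cooperative output regulation of heterogeneous linear agents over directed links that delay and lose packets and return no acknowledgments. The agents share a clock, and the bound on the communication blackouts is unknown. For exosystems with imaginary spectrum, Abdessameud and Tayebi obtained asymptotic regulation with numbered packets that carry real vectors. We show that, under their assumptions, one bit in place of the vector gives exponential regulation at a rate independent of the graph. Asymptotic regulation persists when the blackouts grow like $t/\ln^4t$, and the packet numbers can be dropped on links that preserve order. For any finite alphabet and any list of blackout bounds, each dividing the next, we also determine, up to its boundary, the set of rates that one algorithm can guarantee simultaneously. Unstable exosystems are covered when the list is finite. Sufficiency requires local loops faster than these rates. Necessity holds when some follower must learn the whole exogenous state through one link with no return path.
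\end{abstract}

\section{Introduction}

Many coordination tasks, including synchronization, formation keeping and tracking, ask a group of different agents to follow or reject a signal that only some of them can sense. Cooperative output regulation treats these tasks together, by combining the classical regulator equations \cite{Huang} with a distributed estimate of that signal \cite{Wieland,SuHuang}.

The agents considered here are described by
\begin{equation}\label{plant}
\dot x_i=A_ix_i+B_iu_i+E_i\upsilon,\qquad y_i=C_ix_i+D_iu_i+F_i\upsilon,\qquad i\in\mathcal N:=\{1,\dots,n\},
\end{equation}
with state $x_i$, input $u_i$ and measurement $y_i$. References and disturbances are collected in $\upsilon\in\mathbb R^q$, which obeys
\begin{equation}\label{exo}
\dot\upsilon=S\upsilon
\end{equation}
for a known matrix $S$. Some agents, the leaders, can estimate $\upsilon$ from their measurements. The others depend on the network.

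Abdessameud and Tayebi \cite[Theorem~1]{AT16}, \cite{AT18} solved this problem with sampled, asynchronous, delayed and lossy communication. In \cite{AT16}, the eigenvalues of $S$ are imaginary, the blackouts have a finite unknown bound $h^*$, and the regulated errors are shown to converge to zero. Related results cover delays on switching networks \cite{LuLiu} and agents that do not know $S$ \cite{SuChen}. For discrete-time distributed estimation, Mitra et al.\ \cite{Mitra} obtain any prescribed rate, even when the intervals between communications grow linearly at a limited slope. All these algorithms exchange real vectors.

With finite alphabets, one bit per step is enough for average consensus over reliable links \cite{Li}. Losses are harder to handle, because a dynamic quantizer needs the sender and the receiver to agree on its state. Feng and Ishii \cite{FengIshii} keep this agreement under denial of service by assuming acknowledgments and no delay. Ma et al.\ \cite{Ma} prove asymptotic quantized cooperative output regulation when link failures, possibly of unbounded duration, are modeled by a jointly connected switching graph. For a single \emph{known} channel without feedback, the limits of estimation are given by the zero-error capacity \cite{Nair}, and Saberi et al.\ \cite{Saberi} treat erasures constrained in a sliding window of known length. In the setting of \cite{AT16}, however, the sender neither knows $h^*$ nor, on a directed graph, has any means of learning it. One sequence of letters must serve all values of $h^*$ at once.

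The main contribution of this paper is to determine what can be achieved in that situation. Suppose that each packet carries one of $Q\ge2$ letters, that $t_s$ is the sampling period, and that the rate $\lambda_\ell$ is required whenever $h^*\le h_\ell t_s$. Here $h_1<h_2<\cdots$ are integers, each dividing the next, $h_0=0$, and $\lambda_1\ge\lambda_2\ge\cdots>0$. If $S$ has no stable eigenvalue, the relevant condition is
\begin{equation}\label{main}
t_s\sum_{\ell}(h_\ell-h_{\ell-1})(\tr S+q\lambda_\ell)<\ln Q .
\end{equation}
Theorem~\ref{th1} shows that \eqref{main} is sufficient on every graph allowed in \cite{AT16}, provided that the local loops are fast enough. When the spectrum of $S$ is imaginary, the list can be infinite with $Q=2$. The conclusion of \cite[Theorem~1]{AT16} is then obtained under the same assumptions, with exponential convergence and with one bit replacing a real vector. The same algorithm tolerates a class of unbounded blackouts. Theorem~\ref{th2} removes the sequence numbers on order-preserving links, at the cost of at most a factor of two in \eqref{main}. Theorem~\ref{th3} shows that the non-strict form of \eqref{main} is necessary for every deterministic algorithm, if some follower must learn all of $\upsilon$ through one link with no return path. In that case, for imaginary spectrum, a nonincreasing rate profile $\lambda(h)$ is attainable up to a constant factor exactly when $\sum_h\lambda(h)<\infty$.

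For one link and one known bound, \eqref{main} is essentially contained in \cite{Nair,Saberi}. The construction uses a zooming quantizer \cite{BL}, scheduling by deadlines \cite{LL}, the familiar idea of incremental redundancy and, in Theorem~\ref{th2}, Lepski's selection rule \cite{Lepski}. The entropy argument in Theorem~\ref{th3} adapts the converse for priority encoding transmission \cite{PET}. Streaming codes for two burst lengths appear in \cite{Badr}, where the receivers decode at a common rate with different delays. The new elements here are the rate region \eqref{main}, a code that attains it in real time over any alphabet, and a relaying rule that loses no rate along the graph.

\section{Problem Formulation}

\subsection{Model Description}\label{model}

The set $\mathcal N$ is divided into leaders $\mathcal L$ and followers $\mathcal F$. An edge $(j,i)$ of the directed graph $\mathcal G=(\mathcal N,\mathcal E)$ allows $j$ to send packets to $i$. As in \cite{AT16}, the agents have a common clock. The instant $kt_s$, $k=0,1,\dots$, is called slot $k$.

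In each slot, each agent emits a packet containing the sequence number $k$ and one letter of $\mathbb Z_Q$, the integers modulo $Q$. The letter is computed from data available before $kt_s$. On the edge $(j,i)$, the packet arrives at time $kt_s+\tau_{ij}(k)$, where $\tau_{ij}(k)\in[0,+\infty]$. The value $+\infty$ represents a loss, or a slot in which the link is unavailable. The sender is told nothing about $\tau_{ij}$.

A \emph{window} is a set of consecutive slots. It is \emph{served} on an edge if one of its packets arrives no later than its last slot.

\subsection{Problem Statement and Assumptions}

The regulated errors are
\begin{equation}\label{err}
e_i=C_{e_i}x_i+D_{e_i}u_i+F_{e_i}\upsilon,\qquad i\in\mathcal N .
\end{equation}
They should tend to zero for all initial states of the agents, their observers and the exosystem. The speed of convergence is measured by
\[
\chi(f):=\limsup_{t\to\infty}\,t^{-1}\ln|f(t)| .
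\]
A \emph{specification} is a finite or infinite list of pairs $(h_\ell,\lambda_\ell)$, $\ell\ge1$, with the properties stated before \eqref{main}. We write $R_\ell:=\tr S+q\lambda_\ell$. Divisibility gives $h_\ell\le2(h_\ell-h_{\ell-1})$.

\begin{assumption}\label{a1}
Each pair $(A_i,B_i)$ is stabilizable. The pair $(C_i,A_i)$ is detectable for $i\in\mathcal F$, and $(\bar C_i,\bar A_i)$ is detectable for $i\in\mathcal L$, where
$\bar A_i:=\left[\begin{smallmatrix}A_i&E_i\\0&S\end{smallmatrix}\right]$ and $\bar C_i:=[C_i\ \ F_i]$. For each $i\in\mathcal N$, there are matrices $\Pi_i,\Gamma_i$ with
\begin{equation}\label{reg}
\Pi_iS=A_i\Pi_i+B_i\Gamma_i+E_i,\qquad 0=C_{e_i}\Pi_i+D_{e_i}\Gamma_i+F_{e_i}.
\end{equation}
\end{assumption}

\begin{assumption}\label{a2}
The eigenvalues of $S$ have nonnegative real parts.
\end{assumption}

The case treated in \cite{AT16} is $\tr S=0$. We take $S$ in real Jordan form. Then $S=\Lambda+S_0$, where $\Lambda=\operatorname{diag}(\alpha_1,\dots,\alpha_q)$ commutes with $S_0$, $\alpha_a\ge0$, $\sum_a\alpha_a=\tr S$, and $\|e^{\pm S_0t}\|\le C(1+t)^{q-1}$ for $t\ge0$.

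\begin{assumption}\label{a3}
There is $h^*>0$ such that each edge $(j,i)$ has an infinite sequence of slots $k^{(1)}<k^{(2)}<\cdots$, depending on the edge, with
$k^{(l+1)}t_s+\tau_{ij}(k^{(l+1)})-k^{(l)}t_s\le h^*$ for all $l\ge1$.
\end{assumption}

\begin{assumption}\label{a4}
No edge enters a leader, and each follower can be reached from some leader by a directed path.
\end{assumption}

Assumptions~\ref{a1}, \ref{a3} and \ref{a4} are those of \cite{AT16}. Assumption~\ref{a3} allows an initial silence of any length, and places no bound on the delays of the remaining packets. It is used in the following form, where $k_0$ is the largest value of $k^{(1)}$ over all edges.

\begin{lemma}\label{window}
Let Assumption~\ref{a3} hold with $h^*\le ht_s$ for an integer $h$. On every edge, each window of $h$ slots that begins after slot $k_0$ is served. Hence each window of $h+k_0+1$ slots is served.
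\end{lemma}

\begin{proof}
Let the window begin at slot $s>k_0$, and take the largest $l$ with $k^{(l)}\le s-1$. Then $k^{(l+1)}\ge s$, and this packet arrives by time $(s-1+h)t_s$. The second claim follows by considering the last $h$ slots of the longer window.
\end{proof}

\section{Distributed Output Regulation Algorithm}

The local control law is the usual one, also used in \cite{AT16}:
\begin{equation}\label{ctrl}
\begin{aligned}
u_i&=K_i(\hat x_i-\Pi_i\hat\upsilon_i)+\Gamma_i\hat\upsilon_i,\qquad \hat y_i=C_i\hat x_i+D_iu_i+F_i\hat\upsilon_i,\\
\dot{\hat x}_i&=A_i\hat x_i+B_iu_i+E_i\hat\upsilon_i+L_{1i}(\hat y_i-y_i),\qquad i\in\mathcal N,\\
\dot{\hat\upsilon}_i&=S\hat\upsilon_i+L_{2i}(\hat y_i-y_i),\qquad i\in\mathcal L .
\end{aligned}
\end{equation}
Let $\bar L_i:=[L_{1i}^\top\ L_{2i}^\top]^\top$. Choose the gains and $\mu>0$ so that the eigenvalues of $A_i+B_iK_i$ ($i\in\mathcal N$), $A_i+L_{1i}C_i$ ($i\in\mathcal F$) and $\bar A_i+\bar L_i\bar C_i$ ($i\in\mathcal L$) have real parts less than $-\mu$. This is possible for some $\mu$ by Assumption~\ref{a1}, and for every $\mu$ if the pairs there are controllable and observable.

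It remains to define the transmitted letters and the followers' estimates $\hat\upsilon_i$. Fix a specification satisfying \eqref{main}. Choose an index $\bar\ell$, a multiple $N\ge2$ of $\bar h:=h_{\bar\ell}$, and $\delta>0$ such that, with $\gamma:=(Q^N-1)/2>1$,
\begin{equation}\label{load}
w:=t_s\Big[\frac{N+\bar h}{\ln\gamma}\sum_{\ell\le\bar\ell}(h_\ell-h_{\ell-1})R_\ell+\frac{N+1}{\ln\gamma}\sum_{\ell>\bar\ell}h_\ell R_\ell+\delta\Big]<1 .
\end{equation}
Such a choice exists. For a finite list, let $\bar\ell$ be the last index. For an infinite list, the second sum is at most twice a tail of the convergent series in \eqref{main}, so it is small for large $\bar\ell$. Then take $N$ large, noting that $N/\ln\gamma\to1/\ln Q$, and $\delta$ small.

\paragraph{Quantization.}
Leader $i$ describes each coordinate $a$ of $z_i(t):=e^{-St}\hat\upsilon_i(t)$ by a sequence of \emph{chunks}. A chunk is an element of $\mathbb Z_Q^N$, which we identify with $\{0,1,\dots,2\gamma\}$. Start from $c_0=0$ and $d_0=1$. At time $p\ln\gamma/(\alpha_a+\mu)$, $p\ge1$, let $\zeta_p$ be the current value of the coordinate.
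\begin{itemize}
\item If $|\zeta_p-c_{p-1}|>d_{p-1}$, there is an overflow. Chunk $p$ is $0$, $c_p=c_{p-1}$ and $d_p=2d_{p-1}$.
\item Otherwise, divide $[c_{p-1}-d_{p-1},c_{p-1}+d_{p-1}]$ into $2\gamma$ equal intervals, numbered from $1$. Chunk $p$ is the number of the first one containing $\zeta_p$, $c_p$ is its midpoint, and $d_p=d_{p-1}/\gamma$.
\end{itemize}
The leader \emph{holds} chunk $p$ from that time on. The value $c_p$ can be computed from chunks $1,\dots,p$.

\paragraph{Coding.}
A chunk is expanded into a word made of $\bar\ell$ segments. Segment $1$ is the chunk with each letter repeated $h_1$ times. For $\ell=2,\dots,\bar\ell$, cut the word built so far into blocks of length $h_\ell$, and each block into sub-blocks of length $h_{\ell-1}$. For every two adjacent sub-blocks of the same block, append the difference of their first letters, repeated $h_\ell$ times. The appended letters form segment $\ell$.

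This step multiplies the length by $h_\ell/h_{\ell-1}$, so the first $\ell$ segments have total length $h_\ell N$. The final word is cut into $\bar h$ \emph{pieces} of length $N$.

\paragraph{Scheduling.}
Each agent transmits a sequence of \emph{cells}, which occupy consecutive windows. The cells belong to \emph{streams}. A stream $\sigma$ has a cell length $m_\sigma$ and a frequency $r_\sigma$. With $r_{a,\ell}:=(\alpha_a+\lambda_\ell)/\ln\gamma$, the streams are as follows.
\begin{itemize}
\item[I.] One stream for each coordinate $a$ and each $b\in\{1,\dots,\bar h\}$, with frequency $r_{a,\ell}$, where $h_{\ell-1}<b\le h_\ell$. A cell contains a flag repeated $\bar h$ times, followed by piece $b$ of a chunk of coordinate $a$.
\item[II.] One stream for each coordinate $a$ and each $\ell>\bar\ell$, with frequency $r_{a,\ell}$. A cell contains a flag and the $N$ letters of a chunk of coordinate $a$, each repeated $h_\ell$ times.
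\item[III.] One stream for each integer $\nu\ge1$, with frequency $\delta2^{-\nu}/\nu$. Its $p$-th cell repeats $\nu$ times the agent's own letter of slot $p-2$, or the letter $0$ if $p=1$.
\end{itemize}
By \eqref{load}, $t_s\sum_\sigma m_\sigma r_\sigma=w$. The $p$-th cell of stream $\sigma$ has the label $p/r_\sigma$, and only finitely many labels lie below any given number. The cells are sent without gaps from slot $0$, in the order of their labels, with a fixed rule for ties. This timetable is the same for all agents. The $p$-th cell of a stream cannot begin before slot $p-1$, so type III is causal.

When a cell of type I or II begins, the agent looks at the first chunk of that coordinate that it has not yet sent in that stream. If it already held this chunk, it sends it with flag $1$. Otherwise it fills the cell with zeros.

\paragraph{Decoding and relaying.}
A receiver \emph{knows} a neighbor's letter once it has received either that packet or a type III packet repeating it. A cell of type I or II is \emph{identified} once its flag and all earlier flags of its stream are known. Counting the flags equal to $1$ then shows which chunk it carries. A chunk is \emph{decoded} once only one value agrees with the known letters of the identified cells that carry it. A decoded value is therefore always the value sent.

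A follower takes as its permanent \emph{parent} the first neighbor from which it knows a flag equal to $1$, with ties broken arbitrarily. It \emph{holds} chunk $p$ of a coordinate once it has decoded chunks $1,\dots,p$ of that coordinate from its parent. Let $p_{i,a}(t)$ be the number of chunks of coordinate $a$ that it holds at time $t$, and let $\hat z_{i,a}(t)$ be the corresponding value $c_p$. Its estimate is
\begin{equation}\label{est}
\hat\upsilon_i(t)=e^{St}\hat z_i(t),\qquad i\in\mathcal F .
\end{equation}
The algorithm uses no knowledge of $h^*$, of $n$, of the graph, or of a bound on the initial states.

\begin{theorem}\label{th1}
Consider \eqref{plant}--\eqref{exo} under Assumptions~\ref{a1}, \ref{a2} and \ref{a4}, with the above algorithm designed for a specification satisfying \eqref{main}. Let $\varepsilon_i:=x_i-\Pi_i\upsilon$. The following hold for all $i\in\mathcal N$ and all initial states of the agents, the observers and the exosystem.
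\begin{itemize}
\item[i)] If Assumption~\ref{a3} holds with $h^*\le h_\ell t_s$ for an index $\ell$ of the list, then
\begin{equation}\label{rate}
\chi(e_i)\le-\min\{\lambda_\ell,\mu\},\qquad \chi(\varepsilon_i)\le-\min\{\lambda_\ell,\mu\}.
\end{equation}
\item[ii)] Suppose that the list is infinite, so that $\tr S=0$. In place of Assumption~\ref{a3}, suppose that there are indices $\ell(t)\to\infty$ with $t\lambda_{\ell(t)}/\ln t\to\infty$ such that, for all large $t$, every window of $h_{\ell(t)}$ slots in $[0,t]$ is served on every edge. Then $e_i(t)\to0$ and $\varepsilon_i(t)\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the local loops.} Put $\tilde x_i:=\hat x_i-x_i$, $\tilde\upsilon_i:=\hat\upsilon_i-\upsilon$ and $\omega_i:=K_i\tilde x_i+(\Gamma_i-K_i\Pi_i)\tilde\upsilon_i$. Then $u_i=\Gamma_i\upsilon+K_i\varepsilon_i+\omega_i$, and \eqref{reg} gives
\begin{equation}\label{loop}
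\begin{aligned}
\dot{\tilde x}_i&=(A_i+L_{1i}C_i)\tilde x_i+(E_i+L_{1i}F_i)\tilde\upsilon_i,\\
\dot\varepsilon_i&=(A_i+B_iK_i)\varepsilon_i+B_i\omega_i,\qquad e_i=(C_{e_i}+D_{e_i}K_i)\varepsilon_i+D_{e_i}\omega_i .
\end{aligned}
\end{equation}
This is a linear system with the locally bounded input $\tilde\upsilon_i$, and its eigenvalues have real parts less than $-\mu$. By variation of constants, it suffices to prove $\chi(\tilde\upsilon_i)\le-\min\{\lambda_\ell,\mu\}$ in case i), and $\tilde\upsilon_i\to0$ in case ii).

For a leader, $(\tilde x_i,\tilde\upsilon_i)$ evolves with the matrix $\bar A_i+\bar L_i\bar C_i$, so $\chi(\tilde\upsilon_i)<-\mu$. This settles the leaders. Moreover, $z_i(t)-\upsilon(0)=e^{-\Lambda t}e^{-S_0t}\tilde\upsilon_i(t)$, whose coordinate $a$ is $O(e^{-(\alpha_a+\mu)t})$. The samples therefore satisfy $\zeta_p-\upsilon_a(0)=O(\gamma^{-p})$, where $\upsilon_a$ is coordinate $a$ of $\upsilon$.

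For the followers we need three lemmas, which are proved in the Appendix.

\begin{lemma}\label{quant}
If $\zeta_p-\zeta=O(\gamma^{-p})$ for some $\zeta\in\mathbb R$, then $c_p-\zeta=O(\gamma^{-p})$.
\end{lemma}

\begin{lemma}\label{code}
Let $\ell\le\bar\ell$, and cut each of the first $h_\ell$ pieces of a chunk into blocks of length $h_\ell$. Any choice of one letter from each block, together with its position, determines the chunk.
\end{lemma}

\begin{lemma}\label{queue}
a) A cell with label $\theta$ ends before time $w\theta$. It begins at time $(w-o(1))\theta$ as $\theta\to\infty$, uniformly over the streams.

b) Let $\sigma$ be a stream of type I or II for coordinate $a$, and let $0<\rho\le r_\sigma$. Suppose that an agent holds chunk $p$ of this coordinate from time $T_p$ on, where $\limsup T_p/p\le1/\rho$. Then the time $T'_p$ at which it finishes sending chunk $p$ in $\sigma$ satisfies $\limsup T'_p/p\le1/\rho$.
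\end{lemma}

\emph{Step 2: reduction to counting chunks.} By Lemma~\ref{quant}, there is a constant $M$, common to the finitely many leaders and coordinates, such that
\begin{equation}\label{M}
|c_p-\upsilon_a(0)|\le M\gamma^{-p},\qquad p\ge0 .
\end{equation}
An agent that sends a flag $1$ is a leader or chose its parent strictly earlier. Hence the leaders and the followers that have a parent form a forest rooted at the leaders, of depth at most $n-1$. For each coordinate, the chunks held by an agent are an initial part of those of its root. From \eqref{est} and \eqref{M},
\begin{equation}\label{count}
|\tilde\upsilon_i(t)|\le C(1+t)^{q-1}\max_a e^{\alpha_at}\gamma^{-p_{i,a}(t)},\qquad i\in\mathcal F .
\end{equation}

\emph{Step 3: proof of i).} By Lemma~\ref{window}, every cell of the type III stream with $\nu=h_\ell+k_0+1$ is served. So there is a time $T_0$ at which the letters of slots $0,\dots,k_0$ are known on all edges. By Lemma~\ref{window} again, \emph{every} window of $h_\ell$ slots contains a letter that is known by the later of $T_0$ and the end of the window.

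Fix a coordinate $a$. If $\ell\le\bar\ell$, let $\Sigma_a$ be the set of its type I streams with $b\le h_\ell$. Otherwise, let $\Sigma_a$ consist of its type II stream of index $\ell$. The flags in these streams are repeated at least $h_\ell$ times, so each of their cells is identified by the later of $T_0$ and its end. It follows that a receiver decodes chunk $p$ by the later of $T_0$ and the time at which it has been sent in all streams of $\Sigma_a$. For $\ell\le\bar\ell$ this is Lemma~\ref{code}, and for $\ell>\bar\ell$ it holds because each letter is repeated $h_\ell$ times.

The set $\Sigma_a$ is finite, and its streams have frequencies at least
\[
\rho_a:=(\alpha_a+\min\{\lambda_\ell,\mu\})/\ln\gamma .
\]
A leader holds chunk $p$ by time $p/\rho_a$. By Lemma~\ref{queue}b) and the preceding paragraph, the property $\limsup T_p/p\le1/\rho_a$ passes from a parent to its children. It thus holds throughout the forest.

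In particular, each agent of the forest sends a flag $1$ that all its out-neighbors come to know, so they belong to the forest too. By Assumption~\ref{a4}, the forest contains every follower. Therefore $\liminf p_{i,a}(t)/t\ge\rho_a$ for all $i\in\mathcal F$, and \eqref{count} yields $\chi(\tilde\upsilon_i)\le-\min\{\lambda_\ell,\mu\}$.

\emph{Step 4: proof of ii).} Here all $\alpha_a$ vanish, and $\lambda_\ell\to0$ by \eqref{main}. Fix a large $t$, and put $\ell=\ell(t)>\bar\ell$, $r=\lambda_\ell/\ln\gamma$ and $P=\lfloor rt\rfloor>n$. Consider the type II stream of index $\ell$ of any coordinate. Since $r$ is small, Lemma~\ref{queue}a) shows that its $p$-th cell begins after $wp/(2r)>p\ln\gamma/\mu$, for every $p\ge1$. Thus a leader sends chunk $p$ in cell $p$. Cells $1,\dots,P$ end before time $t$, so each of them is read completely by the time it ends.

Consider the forest formed up to time $t$. By induction on $d\ge1$, an agent at depth $d$ holds chunk $p$ by the end of cell $p+d-1$, whenever $p+d-1\le P$. It consequently sends that chunk in cell $p+d$ at the latest. So each agent of the forest sends a flag $1$ in one of the first $n$ cells, and, as in Step 3, the forest contains all followers. Hence $p_{i,a}(t)\ge rt-n$, and \eqref{count} gives
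\[
|\tilde\upsilon_i(t)|\le C\gamma^n(1+t)^{q-1}e^{-t\lambda_{\ell(t)}}\to0 .\qedhere
\]
\end{proof}

\begin{remark}\label{r1}
Let $\tr S=0$, $Q=2$, $h_\ell=2^{\ell-1}$ and $\lambda_\ell=c\,2^{-\ell}\ell^{-2}$. Condition \eqref{main} holds for small $c>0$, so part i) gives exponential regulation for every communication process allowed in \cite{AT16}. Now let $\ell(t)$ be the least index with $h_\ell t_s\ge t/\ln^4t$. Then $t\lambda_{\ell(t)}\ge c'\ln^2t$ for some $c'>0$ and all large $t$. By part ii), the same algorithm tolerates blackouts whose length up to time $t$ is at most $t/\ln^4t$.
\end{remark}

We next remove the sequence numbers, so that a packet is a single letter. Suppose that, on each edge, the packets that arrive do so in the order in which they were sent, and that
\begin{equation}\label{main2}
t_s\sum_\ell h_\ell(\tr S+q\lambda_\ell)<\ln Q .
\end{equation}
The algorithm is modified in three ways.
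\begin{itemize}
\item Only type II streams are used, now for all $\ell\ge1$. The integer $N\ge2$ is chosen so that $w:=t_s(N+1)\sum_\ell h_\ell R_\ell/\ln\gamma<1$.
\item A repeated letter is read, at its last slot, as the latest letter delivered on that edge, or as $0$ if there is none. A nonzero flag is read as $1$. Each index $\ell$ is run separately: for that index, a follower has its own parent and its own chunks, and it relays these chunks only in the streams of index $\ell$.
\item If follower $i$ holds $p$ chunks of coordinate $a$ at index $\ell$, let $I_\ell(t)$ be the closed interval with center $c_p$ and radius $(1+t)\gamma^{-p}$. Then $\hat z_{i,a}(t)$ is the midpoint of $\bigcap_{\ell'\ge\ell}I_{\ell'}(t)$, for the least $\ell$ that makes this set nonempty. Such an $\ell$ exists, because only finitely many indices have $p>0$ at time $t$.
\end{itemize}

\begin{theorem}\label{th2}
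Let Assumptions~\ref{a1}, \ref{a2}, \ref{a4} and condition \eqref{main2} hold, and let the links preserve order. With the modified algorithm, \eqref{rate} holds whenever every window of $h_\ell$ slots is served on every edge. Part ii) of Theorem~\ref{th1} also holds. In particular, if the list is infinite, Assumption~\ref{a3} implies exponential regulation.
\end{theorem}

\begin{proof}
Suppose that all windows of $h_\ell$ slots in $[0,t]$ are served. At the end of a served window, the latest packet delivered belongs to that window, because order is preserved. So all readings made up to time $t$ at indices $\ell'\ge\ell$ are correct, and Step 2 applies to each of these indices. If $1+t\ge M$, then \eqref{M} gives $\upsilon_a(0)\in I_{\ell'}(t)$ for every $\ell'\ge\ell$. The selected index is then at most $\ell$, so $\hat z_{i,a}(t)\in I_\ell(t)$ and
\[
|\hat z_{i,a}(t)-\upsilon_a(0)|\le2(1+t)\gamma^{-p},
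\]
where $p$ counts the chunks held at index $\ell$. Thus \eqref{count} holds for this count, with $q$ in place of $q-1$. Step 3, with $T_0=0$ and $\Sigma_a$ the stream of index $\ell$, and Step 4 bound the count as before. The last claim follows from the second part of Lemma~\ref{window}.
\end{proof}

\begin{remark}
Both algorithms rely on exact models, noise-free measurements and a common clock, as does the analysis in \cite{AT16}. Unlike the algorithm of \cite{AT16}, they store a growing record of past letters. The results concern convergence and its asymptotic rate. No bound on the transient, and no Lyapunov stability property, is claimed.
\end{remark}

\section{Optimality of the Convergence Rates}

We now allow any deterministic causal algorithm that respects Section~\ref{model}. It may be nonlinear and time-varying, use unlimited memory and the sequence numbers, depend on the graph, and send different letters on different edges.

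\begin{theorem}\label{th3}
Let Assumption~\ref{a2} hold. Suppose that some follower $i$ has $E_i=0$, $F_i=0$ and $(F_{e_i},S)$ observable, that $(j,i)$ is its only incoming edge, and that there is no directed path from $i$ to $j$. Consider a specification, with zero rates also permitted. Suppose that an algorithm ensures $\chi(e_i)\le-\lambda_\ell$ for every $\ell$, every $\upsilon(0)$ and every communication process satisfying Assumption~\ref{a3} with $h^*\le h_\ell t_s$. Then
\[
t_s\sum_\ell(h_\ell-h_{\ell-1})(\tr S+q\lambda_\ell)\le\ln Q .
\]
\end{theorem}

\begin{proof}
Fix an index $L$ of the list, a number $\epsilon>0$, and all initial states except $\upsilon(0)$. For $\ell\le L$ and $0\le b<h_\ell$, define a communication process $\mathcal P_{\ell,b}$ as follows. The edge $(j,i)$ delivers at once the packets of the slots $k\equiv b\pmod{h_\ell}$ and loses the rest. All other edges deliver everything at once. This process satisfies Assumption~\ref{a3} with $h^*=h_\ell t_s$. As there is no path from $i$ to $j$, the letters $X_0,X_1,\dots$ sent on $(j,i)$ depend on $\upsilon(0)$ but not on $(\ell,b)$.

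There are finitely many such processes. So for each $\upsilon(0)\in[0,1)^q$ there is an integer $T_0$ such that, for all $(\ell,b)$,
\begin{equation}\label{decay}
|e_i(t)|\le e^{-(\lambda_\ell-\epsilon)t}\quad\text{under }\mathcal P_{\ell,b}\text{ for }t\ge T_0 .
\end{equation}
By countable subadditivity, one value of $T_0$ works on a set $\Omega$ of outer Lebesgue measure $m>0$.

Take an integer $J$ with $T:=Jt_s\ge T_0+1$. Below, $C$ denotes constants independent of $J$. Let $Y_{\ell,b}$ be the list of the $X_k$ with $k<J$ and $k\equiv b\pmod{h_\ell}$. Rounding each coordinate down, define
\[
n_\ell:=\lfloor(\lambda_\ell-\epsilon)T/\ln2\rfloor,\qquad W_\ell:=\lfloor2^{n_\ell}e^{ST}\upsilon(0)\rfloor\in\mathbb Z^q\quad(\ell\le L),\qquad W_{L+1}:=0 .
\]
Since the integers $n_\ell$ are nonincreasing, $W_{\ell+1}$ is a function of $W_\ell$.

We now make $\upsilon(0)$ random. The set $\Omega$ meets at least $m\eta^{-q}$ cubes of a grid of mesh $\eta$. Pick one point of $\Omega$ in each cube that it meets, and let $\upsilon(0)$ be uniform on these points. The level sets of $W_\ell$ are translates of a parallelepiped of volume $V_\ell=2^{-qn_\ell}e^{-T\tr S}$. Choose $\eta$ so small that, for each $\ell\le L$, the $\eta\sqrt q$-neighborhood of this parallelepiped has volume at most $2V_\ell$. Each value of $W_\ell$ then has probability at most $2V_\ell/m$. Writing $\Ent$ for entropy in nats, we obtain
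\begin{equation}\label{H1}
\Ent(W_\ell)\ge(R_\ell-q\epsilon)T-C .
\end{equation}

Next, let $\upsilon(0)$ and $\upsilon'(0)$ in $\Omega$ give the same $Y_{\ell,b}$. Under $\mathcal P_{\ell,b}$, agent $i$ receives the same packets on $[0,T)$ in both cases. Since $E_i=0$ and $F_i=0$, it has the same state and input there. The two errors thus differ by $F_{e_i}e^{St}(\upsilon(0)-\upsilon'(0))$. Observability on $[T-1,T)$ and \eqref{decay} give
\[
|e^{ST}(\upsilon(0)-\upsilon'(0))|\le Ce^{-(\lambda_\ell-\epsilon)T}\le C2^{-n_\ell}.
\]
So each value of $Y_{\ell,b}$ leaves a bounded number of possible values of $W_\ell$, and
\begin{equation}\label{H2}
\Ent(W_\ell\mid Y_{\ell,b})\le C .
\end{equation}

Define $\Phi_\ell(W):=\sum_{b}\Ent(Y_{\ell,b}\mid W)$ and $\Phi_0:=0$. A residue class modulo $h_{\ell-1}$ is a union of classes modulo $h_\ell$, so subadditivity gives $\Phi_\ell(W_\ell)\ge\Phi_{\ell-1}(W_\ell)$. By the symmetry of conditional mutual information and \eqref{H2},
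\begin{align*}
\Phi_\ell(W_{\ell+1})-\Phi_\ell(W_\ell)&=\sum_b\big[\Ent(W_\ell\mid W_{\ell+1})-\Ent(W_\ell\mid W_{\ell+1},Y_{\ell,b})\big]\\
&\ge h_\ell\big[\Ent(W_\ell)-\Ent(W_{\ell+1})\big]-C .
\end{align*}
Adding these inequalities for $\ell=1,\dots,L$ yields
\[
J\ln Q\ge\Phi_L(W_{L+1})\ge\sum_{\ell\le L}(h_\ell-h_{\ell-1})\Ent(W_\ell)-C .
\]
Insert \eqref{H1}, divide by $J$, and let $J\to\infty$. The claim follows because $\epsilon$ and $L$ were arbitrary.
\end{proof}

\begin{corollary}\label{cor}
Let Assumptions~\ref{a1} and \ref{a4} hold, and let the spectrum of $S$ be imaginary. Let $\lambda(1)\ge\lambda(2)\ge\cdots>0$, and put $\Theta:=qt_s\sum_{h\ge1}\lambda(h)$. If $\Theta<\frac12\ln Q$, one algorithm ensures $\chi(e_i)\le-\min\{\lambda(h),\mu\}$ for all $i$ and $h$, whenever Assumption~\ref{a3} holds with $h^*\le ht_s$. Conversely, if an algorithm ensures the rates $\lambda(h)$ for a follower as in Theorem~\ref{th3}, then $\Theta\le2\ln Q$.
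\end{corollary}

\begin{proof}
Take $h_\ell=2^{\ell-1}$. For the first claim, apply Theorem~\ref{th1} with $\lambda_\ell=\lambda(h_{\ell-1}+1)$. By monotonicity,
\[
\sum_\ell(h_\ell-h_{\ell-1})\lambda_\ell=\lambda(1)+\sum_{k\ge0}2^k\lambda(2^k+1)\le2\sum_h\lambda(h).
\]
For the second, apply Theorem~\ref{th3} with $\lambda_\ell=\lambda(h_\ell)$, and use
$\sum_h\lambda(h)\le\sum_\ell h_\ell\lambda_\ell\le2\sum_\ell(h_\ell-h_{\ell-1})\lambda_\ell$.
\end{proof}

\begin{remark}
Three consequences hold for a network with a follower as in Theorem~\ref{th3}. First, if $\tr S=0$, a known bound $h^*=ht_s$ allows a rate of order $1/h$, whereas no single algorithm achieves $c/h$ for all $h$, for any $c>0$. Second, if $\tr S>0$, the list $(h_1,0)$ with $h_1t_s\tr S>\ln Q$ shows that no algorithm keeps the errors bounded for all $h^*$. Thus the exclusion of exponentially growing modes in \cite{AT16} cannot be avoided with a finite alphabet and arbitrary $h^*$. Third, the processes $\mathcal P_{\ell,b}$ preserve order and serve every window of $h_\ell$ slots. Condition \eqref{main2} is therefore within a factor of two of a necessary condition.
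\end{remark}

\section{A Numerical Example}

Consider a directed chain of any length, headed by one leader, with
\[
A_i=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B_i=\begin{bmatrix}0\\1\end{bmatrix},\quad C_i=C_{e_i}=-F_{e_i}=\begin{bmatrix}1&0\end{bmatrix},\quad S=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
The matrices $D_i$, $D_{e_i}$ and $E_i$ vanish. The leader has $F_i=[-1\ \ 0]$, and the followers have $F_i=0$. Equations \eqref{reg} are solved by $\Pi_i=I_2$ and $\Gamma_i=[-1\ \ 0]$. All pairs in Assumption~\ref{a1} are controllable or observable, so we may take $\mu=1$. Theorem~\ref{th3} applies to every follower. Let $Q=2$ and $t_s=0.1$~s. The values below are computed from the theorems, with rates in $\mathrm s^{-1}$.

If it is known that $h^*\le1.5$~s, the value used in \cite{AT16}, the supremum of the attainable rates is $\ln2/3\approx0.231$. For $h^*\le6$~s it is about $0.058$. For one algorithm that serves both cases, \eqref{main} reads
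\[
15\lambda_1+45\lambda_2<5\ln2\approx3.466 .
\]
Thus $(\lambda_1,\lambda_2)=(0.17,0.02)$ is attainable. The pair $(0.2,0.05)$ is not, although each of its rates is attainable separately.

To cover every finite $h^*$, take $h_\ell=15\cdot2^{\ell-1}$ and $\lambda_\ell=\lambda_12^{1-\ell}\ell^{-2}$. Condition \eqref{main} becomes $7.5\,(1+\pi^2/6)\lambda_1<5\ln2$, which holds for $\lambda_1=0.17$. This design regulates exponentially for every $h^*$, and at $h^*=1.5$~s it keeps more than $73\%$ of the best rate for that bound. Without sequence numbers, \eqref{main2} holds for $\lambda_1=0.14$.

\section{Conclusion}

Under the assumptions of \cite{AT16}, a payload of one bit is enough for exponential cooperative output regulation, with no acknowledgments and no knowledge of the graph or the blackout bound. On order-preserving links, that bit can be the whole packet. For blackout bounds that divide one another and sufficiently fast local loops, \eqref{main} describes the attainable rates up to its boundary on networks with a follower as in Theorem~\ref{th3}. For general rate profiles, the exact region between the two bounds of Corollary~\ref{cor} remains open.

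\appendix

\section{Proof of Lemma~\ref{quant}}

Let $|\zeta_p-\zeta|\le M_0\gamma^{-p}$, and call a step regular if it is not an overflow. A regular step leaves $\gamma^pd_p$ unchanged and gives $|\zeta_p-c_p|\le d_p/2$. An overflow multiplies $\gamma^pd_p$ by $2\gamma$. Every run of overflows is finite, since during such a run $c_p$ is constant, $d_p$ doubles, and $\zeta_p$ is bounded.

Suppose that there are infinitely many overflows. Then some regular step $p$ has $\gamma^pd_p\ge4M_0$, and
\[
|\zeta_{p+1}-c_p|\le2M_0\gamma^{-p}+d_p/2\le d_p .
\]
So step $p+1$ is regular, with the same value of $\gamma^pd_p$. By induction all later steps are regular, which is a contradiction. Hence, for large $p$, the steps are regular and $\gamma^pd_p$ is constant. This gives $|c_p-\zeta|\le d_p/2+M_0\gamma^{-p}=O(\gamma^{-p})$. \qed

\section{Proof of Lemma~\ref{code}}

The encoding is additive over $\mathbb Z_Q$. It therefore suffices to show that, for a nonzero chunk, some block of length $h_\ell$ in the first $\ell$ segments has no zero letter. Two different chunks then differ at every position of some block. All segment and piece lengths are multiples of $N$, hence of $h_1,\dots,h_{\bar\ell}$. So no block of one of these lengths crosses the boundary of a segment or a piece.

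Segment $1$ of a nonzero chunk is nonzero. Let $s\le\ell$ be the largest index of a nonzero segment among the first $\ell$. By construction, segment $s$ is constant on blocks of length $h_s$. Suppose that it is constant on blocks of length $h_{k-1}$, where $s<k\le\ell$. Segment $k$ vanishes, so within each block of length $h_k$ all sub-blocks begin with the same letter. Segment $s$ is therefore constant on blocks of length $h_k$. By induction, it is constant on blocks of length $h_\ell$. Since it is nonzero, one of these blocks has no zero letter. \qed

\section{Proof of Lemma~\ref{queue}}

a) Stream $\sigma$ has at most $r_\sigma\theta$ cells with label at most $\theta$. So a cell with label $\theta$ ends before $t_s\sum_\sigma m_\sigma r_\sigma\theta=w\theta$. Stream $\sigma$ also has at least $r_\sigma\theta-1$ cells with label less than $\theta$. So the cell begins no earlier than
\[
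\theta\,t_s\sum_\sigma m_\sigma\max\{r_\sigma-1/\theta,0\}.
\]
The factor multiplying $\theta$ tends to $w$ by monotone convergence.

b) Let $g(t)$ be the index of the first cell of $\sigma$ that begins after time $t$. By a), $g(t)=(r_\sigma/w)t+o(t)$. Chunk $p$ is sent in the cell of index $\nu_p=\max\{\nu_{p-1}+1,g(T_p)\}$, with $\nu_0=0$. Hence
\[
\nu_p=\max_{1\le k\le p}\{g(T_k)+p-k\}.
\]
Fix $\epsilon>0$ and put $\kappa:=(1+\epsilon)r_\sigma/(w\rho)>1$. There is $C$ such that $g(T_k)\le\kappa k+C$ for all $k$. Since $\kappa>1$, it follows that $\nu_p\le\kappa p+C$. By a), $T'_p\le w\nu_p/r_\sigma$, so $\limsup T'_p/p\le(1+\epsilon)/\rho$. Letting $\epsilon\to0$ completes the proof. \qed

\end{document}
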